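\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\def\vev#1{\langle{#1}\rangle}
\def\Vev#1{\Big\langle{#1}\Big\rangle}
\def\CR{{\cal R}}
\def\CF{{\cal F}}
\def\CG{{\cal G}}
\def\CH{{\cal H}}
\def\CI{{\cal I}}
\def\op{{\cal O}}
\def\eps{\varepsilon}
\def\Im{{\rm Im}\,}
\def\Re{{\rm Re}\,}

\title{The reflected slope in supersymmetric matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the spectral form factor of a random supersymmetric Hamiltonian $H=Q^2$ with $L$ levels approaches its plateau. The supercharge is drawn from a matrix model in one of the ten Altland-Zirnbauer classes, or from its continuation to any Dyson index $\beta>0$. We assume a fixed number of zero modes, a polynomial potential, and a nonzero density of $Q$ at the origin. These models have an early-time slope $S(t)\propto L^2/t$. In the seven classes where the spectrum of $Q$ is symmetric, we prove that the slope returns with the opposite sign: for $L\ll t\ll L^2$, after smooth time averaging, the form factor lies below its plateau by $(1+o(1))S(t)$. The coefficient does not depend on $\beta$ or on the potential, and the law holds for a typical single sample at any fixed temperature. It forces the form factor to dip below the plateau by a fixed fraction. In the three Dyson classes, the $1/t$ term instead cancels from the averaged infinite-temperature form factor.
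\end{abstract}

\section{Introduction}

The spectral form factor of a chaotic quantum system has two parts of rather different character \cite{BHRM}. The initial decay, called the slope, reflects the edge of the mean density of states and varies from model to model. The later ramp and plateau reflect correlations between levels, and their shape is set by the symmetry class.

Supersymmetry changes the balance between the two. In the ${\cal N}=1$ SYK model \cite{FGMS,LLXZ} and in JT supergravity \cite{SW}, the random matrix is the supercharge $Q$, and the density of $H=Q^2$ diverges as $E^{-1/2}$. Hunter-Jones and Liu \cite{HL} studied the consequences in the Wishart-Laguerre unitary ensemble (LUE). With $L$ levels the slope is $L^2/\pi t$, which stays large enough to cover the ramp until the Heisenberg time $t\sim L$. They approximated the ramp by a sine kernel of a single fitted density. In that approximation the form factor at later times is the plateau \emph{plus} the slope.

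The connected LUE form factor has since been computed exactly by Forrester \cite{Forrester}, who found that it reaches the plateau only gradually. In the same symmetry class, it has been studied through the Bessel kernel \cite{OS}, through a sine-kernel approximation for JT supergravity at $t\sim L$ \cite{GPRS}, and in the presence of a large gap \cite{Saraswat}. Separately, level repulsion is known to imply a sum rule: the form factor minus its plateau integrates to zero over time, so any early excess is repaid later \cite{Barney,WS}.

This suggests a question about the slope found in \cite{HL}. Between $t\sim1$ and $t\sim L$ it encloses an area of order $L^2\log L$, while an ordinary ramp can repay only $O(L^2)$. When is the rest repaid, and how does the answer depend on the symmetry class?

We answer this for matrix models with a polynomial potential and a nonzero density of $Q$ at the origin. If the spectrum of $Q$ is symmetric about zero, then after smooth time averaging
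\begin{equation}
\text{form factor}\;\simeq\;\text{plateau}\;-\;\text{slope}\,,\qquad L\ll t\ll L^2\,.
\label{eq:slogan}
\end{equation}
We call the second term the reflected slope. Its coefficient is $-1$ for every Dyson index $\beta>0$, although the ramp that produces it depends on $\beta$. If $Q$ belongs to a Dyson class, the coefficient is $0$. For the LUE average, \eqref{eq:slogan} can be anticipated by expanding the formulas of \cite{Forrester,GPRS}. To our knowledge, the independence of $\beta$, the dichotomy among the ten classes, the proof for general potentials throughout the window, and the statement for single samples are new.

The effect is $o(L)$, and it comes from levels whose index is of order $L^2/t$. These lie neither at the hard edge nor at a fixed energy in the bulk, so the usual universality statements do not apply. We prove the estimates we need directly, adapting four known ideas. They are the moment method for loop equations of Bourgade, Mody and Pain \cite{BMP}, the averaging method of Thoma \cite{Thoma}, the convexity of conditioned log-gases \cite{BEY,EHL}, and Mermin's argument against crystalline order \cite{Mermin}.

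Section \ref{sec:setup} defines the models, states the theorem and explains the change of sign. Section \ref{sec:levels} establishes four properties of the low-lying levels, and Section \ref{sec:SFF} deduces the theorem from them. Section \ref{sec:chaos} discusses the dip, the frame potential and symmetry sectors, and Section \ref{sec:con} lists what remains open.

\section{Setup and overview}
\label{sec:setup}

\subsection{Supersymmetric matrix models}

Let $\sigma\in\{0,1\}$, and put $\kappa=1+\sigma$ and $n=\kappa L$. We draw $q_1,\dots,q_L$ from the density proportional to
\begin{equation}
\prod_{i<j}|q_i-q_j|^{\beta}\,|q_i+q_j|^{\sigma\beta}\;\prod_{i}|q_i|^{\alpha}\,e^{-\frac{\beta n}{2}V(q_i)}\,,
\label{eq:model}
\end{equation}
and take the energies to be $E_i=q_i^2$. Here $\beta>0$ is the Dyson index, $\alpha\ge0$, and $V$ is a nonconstant real polynomial of even degree with positive leading coefficient. All three are fixed as $L\to\infty$.

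For $\sigma=0$ we require $\alpha=0$, and the spectrum of $Q$ is $\{q_i\}$. The values $\beta=1,2,4$ give the three Dyson classes. For $\sigma=1$ we require $V$ to be even and take $q_i>0$, and the spectrum of $Q$ is $\{\pm q_i\}$. This covers the other seven Altland-Zirnbauer classes \cite{AZ,ES}. The chiral classes of index $\nu$ have $\beta=1,2,4$ and $\alpha=\beta|\nu|+\beta-1$. The superconducting classes have $(\alpha,\beta)$ equal to $(0,2)$, $(2,2)$, $(1,1)$, $(1,4)$ or $(5,4)$. We omit exact zero modes and count each degenerate energy once.

In both cases the distribution of the $n$ eigenvalues of $Q$ converges to the equilibrium measure $\rho(q)\,dq$ of $V$, where $\rho$ is continuous and compactly supported. \emph{We assume throughout that $\rho(0)>0$.} The density of energies then behaves as $L\rho(0)E^{-1/2}$ near $E=0$. We do not assume that $V$ is convex or that the support is connected.

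\subsection{Spectral form factor}

Writing $\theta$ for the inverse temperature, define
\begin{equation}
Z(\theta,t)=\sum_i e^{-(\theta+it)E_i}\,,\qquad Z(t)=Z(0,t)\,,\qquad \CR_2(t)=\vev{|Z(t)|^2}\,.
\end{equation}
The plateau value of $\CR_2$ is $L$. The slope is the squared modulus of the Fourier transform of the edge density $L\rho(0)E^{-1/2}$,
\begin{equation}
S(t)=\frac{\pi\rho(0)^2L^2}{t}\,.
\end{equation}
Fix a smooth nonzero function $w\geq0$ with compact support in $(0,\infty)$. The support may be as narrow as we like. We smooth a function of time around $t\sim T$ by
\begin{equation}
[h]_T=\int_0^\infty w(t/T)\,h(t)\,dt\,.
\end{equation}

\begin{theorem}
\label{thm}
Consider the ensemble \eqref{eq:model} with $\rho(0)>0$. In {\rm(a)} and {\rm(b)}, let $L\to\infty$ along any sequence, with $T/L\to\infty$ and $T/L^2\to0$.
\begin{itemize}
\item[\rm(a)] For both values of $\sigma$,
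\begin{equation}
\frac{\big[\,|\vev{Z}|^2\big]_T}{[S]_T}\to1\,,\qquad \frac{[\CR_2-L]_T}{[S]_T}\to-\sigma\,.
\end{equation}
\item[\rm(b)] If $\sigma=1$, no ensemble average is needed. For every fixed $\theta\ge0$,
\begin{equation}
\frac{\big[\,|Z(\theta,\cdot)|^2-Z(2\theta,0)\big]_T}{[S]_T}\to-1
\end{equation}
in mean, and hence in probability.
\item[\rm(c)] If $\sigma=1$, the reflected slope ends at $T\sim L^2$. For all large $L$ and all $T>0$,
\begin{equation}
\Vev{\Big|\big[\,|Z|^2-L\big]_T\Big|}\le C\,(L^2/T)^{\beta/2}\,[S]_T\,.
\end{equation}
\end{itemize}
\end{theorem}

At a fixed time, the form factor of one sample fluctuates on the scale of the plateau itself \cite{Prange}. Part (b) says that time averaging resolves a signal of size $L^2/t$, even when this grows arbitrarily slowly with $L$.

\subsection*{LUE and squared GUE}

Two solvable cases provide a check. The LUE has $\sigma=1$, $(\alpha,\beta)=(1,2)$ and $V=q^2/2$, so that $S=L^2/\pi t$. At $t=\tau L$, its connected form factor divided by $L$ tends to $\frac2\pi\arctan\tau$ \cite{Forrester}. Adding $S/L$ gives
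\begin{equation}
\frac1{\pi\tau}+\frac2\pi\arctan\tau=1-\frac1{\pi\tau}+O(\tau^{-3})\,.
\label{eq:LUE}
\end{equation}
The square of a GUE matrix has $\sigma=0$ and the same limiting density. Its spectrum is the union of two independent Laguerre spectra of half the size \cite{ForresterEven,ELC}. The corresponding expression is therefore $\frac1{\pi\tau}+\frac2\pi\arctan2\tau=1+O(\tau^{-3})$.

\subsection*{Why the sign changes}

The following count is heuristic, but it guides the proof. Take $\sigma=1$ and use units in which the low eigenvalues $x$ of $Q$ have unit spacing. Two eigenvalues near $x$ have energy difference $v$ when their separation is about $v/2x$. Ignoring correlations, the density of energy differences is roughly
\[
\int_{\sqrt v}^{L}\frac{dx}{2x}=-\frac14\log v+\text{const}\,,
\]
and the Fourier transform of this logarithm is the slope. For $v\ll L$, however, the separation falls below one spacing once $x\gtrsim v$. Repulsion removes those pairs, and the density becomes
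\[
\int_{\sqrt v}^{v}\frac{dx}{2x}=+\frac14\log v\,.
\]
The strength of the repulsion changes the upper limit only by a constant factor, which is why $\beta$ drops out. For equally spaced $x$, this is the logarithm in Dirichlet's count of divisors, since $v=(x'-x)(x'+x)$. For $\sigma=0$, half of the pairs come from eigenvalues of opposite sign. These do not repel, and the two logarithms cancel.

\subsection*{Notation}

We write $\|\op\|_p=\vev{|\op|^p}^{1/p}$. Convergence in mean is convergence in $\|\cdot\|_1$. Divided differences are $\xi[x,y]=(\xi(x)-\xi(y))/(x-y)$, with $\xi[x,x]=\xi'(x)$. Constants $c,C>0$ may depend on $\alpha,\beta,V,w$ and on the order of a moment, but not on $L$ or $T$. All estimates are for large $L$.

\section{Level statistics near the ground state}
\label{sec:levels}

\subsection{Basic setup in random matrix theory}

Rescaling $q$ only rescales time and temperature, so we set $\rho(0)=1$. Let $\mu_n$ be the empirical distribution of the $n$ eigenvalues of $Q$. We use two standard facts. First, $\mu_n$ obeys a large deviation principle at speed $n^2$, with a good rate function whose unique minimizer is $\rho\,dq$ \cite{ES}. Second \cite{DKM},
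\begin{equation}
\pi^2\rho(q)^2=\max\big(h(q)-\tfrac14V'(q)^2,\,0\big)\,,\qquad h(\zeta)=\int V'[q,\zeta]\,\rho(q)\,dq\,.
\label{eq:curve}
\end{equation}

We also need a tail bound. Given $q_2,\dots,q_L$, the density of $q_1=q$ is proportional to
\begin{equation}
\prod_y|q-y|^{c_y}\,e^{-\frac{\beta n}{2}V(q)}\,,\qquad c_y\ge0\,,\qquad \sum_yc_y\le Cn\,,
\label{eq:cond}
\end{equation}
where $y$ runs over the origin and the points $\pm q_j$ with $j\geq2$. Since $\int_0^1\log|q-y|\,dq\ge\log(1+|y|)-C$, Jensen's inequality bounds the normalization below by $e^{-Cn}\prod_y(1+|y|)^{c_y}$. Also $|q-y|\le(1+|q|)(1+|y|)\min(1,|q-y|)$. Hence there is an $A\ge1$ such that the conditional density is at most
\begin{equation}
e^{-n|q|}\min(1,|q-q_2|)^\beta\qquad\text{for }|q|\ge A\,.
\label{eq:tail}
\end{equation}
Thus $\max_i|q_i|$ has bounded moments and exceeds $A$ with probability at most $e^{-cn}$. By the large deviation principle, each moment of $\mu_n$ is then within any fixed distance of its limit, except with exponentially small probability.

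From now on we use the variables $x_i=nq_i$, with joint density $e^{-\CH}$. Let $X$ be the rescaled spectrum of $Q$, namely $\{x_i\}$ or $\{\pm x_i\}$, and let $N[a,b]$ count its points in $[a,b]$. For a smooth function $\xi$, odd if $\sigma=1$, set
\begin{equation}
D_\xi=\sum_i\xi(x_i)\partial_i\,,\qquad W_\xi=D_\xi\CH-\sum_i\xi'(x_i)\,.
\end{equation}
Integration by parts gives the Ward identity
\begin{equation}
\vev{D_\xi\op}=\vev{\op\,W_\xi}\,.
\label{eq:ward}
\end{equation}
From \eqref{eq:model}, with all sums running over $X$,
\begin{equation}
\kappa W_\xi=\frac\beta2\Big(\sum_xV'(x/n)\xi(x)-\sum_{x,y}\xi[x,y]\Big)+\Big(\frac\beta2-1\Big)\sum_x\xi'(x)+\sigma\Big(\frac\beta2-\alpha\Big)\sum_x\frac{\xi(x)}x\,.
\label{eq:W}
\end{equation}

\subsection{Local density}

Let $s(z)=\sum_{x\in X}(x-z)^{-1}$.

\begin{lemma}
\label{lem:local}
There is a random number $\hat\rho\in[\frac12,2]$, tending to $1$ in probability, such that for every $p\geq1$,
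\begin{align}
\big\|s(z)+\tfrac12V'(z/n)-i\pi\hat\rho\big\|_p&\le C\Big(\frac1{\Im z}+\frac{|z|}n\Big)\,,\label{eq:s}\\
\|N[a,a+1]\|_p&\le C\,,\label{eq:unit}\\
\|N[a,b]-\hat\rho\,(b-a)\|_p&\le C\log(2+b-a)+C\,\frac{(b-a)(|a|+|b|)}n\,.\label{eq:disc}
\end{align}
Here $\Im z\ge1$ and $|z|\le2An$, while $a<b$ are arbitrary real numbers.
\end{lemma}

\begin{proof}
We follow \cite{BMP}, but leave the coefficients of the loop equation random. Put $\eta=\Im z$. Take $\xi(x)=(x-z)^{-1}$, or its odd part if $\sigma=1$. In the latter case the even part cancels from every sum in \eqref{eq:W}, and $s(0)=0$. So in both cases $\kappa W_\xi=\frac\beta2P+P_1$, where
\[
P=s^2+V'(z/n)s+h_n(z/n)\,,\qquad P_1=\Big(1-\frac\beta2\Big)s'+\sigma\Big(\frac\beta2-\alpha\Big)\frac sz\,,
\]
and $h_n(\zeta)=\int V'[q,\zeta]\,d\mu_n(q)$.

The variable $M_0=1+\max_i|q_i|^{\deg V}$ has bounded moments, and $|s|^2\le2|P|+CM_0$. Using $|\xi|\le1/\eta$, $\sum_x|x-z|^{-2}\le|s|/\eta$ and $\eta\le2An$, we find
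\[
|D_\xi P|+|D_\xi\bar P|\le C\eta^{-2}(|P|+M_0)\,,\qquad |P_1|\le C\eta^{-1}(|P|+M_0)^{1/2}\,.
\]
For integer $p$, apply \eqref{eq:ward} to $\op=P^{p-1}\bar P^p$. By H\"older's inequality, $\Lambda=\|P\|_{2p}$ satisfies
\[
\Lambda^2\le C\eta^{-2}(\Lambda+1)+C\eta^{-1}\Lambda(\Lambda+1)^{1/2}\,.
\]
Since $\eta\ge1$, this gives $\Lambda\le C/\eta$, and hence $\|s\|_p\le C$. Now \eqref{eq:unit} follows from $N[a,a+1]\le2\,\Im s(a+i)$, or from \eqref{eq:tail} when $|a|>An+1$.

By \eqref{eq:curve}, the real polynomial $\Delta_n=h_n-\frac14V'^2$ converges to a polynomial with value $\pi^2$ at zero. For small fixed $\delta$, outside an event of probability $e^{-cn}$, we therefore have $|\Delta_n-\pi^2|\le1$ and $|\Im V'|\le1$ on the disc $|\zeta|\le2\delta$. Set $\hat\rho=\sqrt{\Delta_n(0)}/\pi$. On the exceptional event, which contributes negligibly, set $\hat\rho=1$. For $|z|\le\delta n$, factor
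\[
P=\big(s+\tfrac12V'-i\sqrt{\Delta_n}\big)\big(s+\tfrac12V'+i\sqrt{\Delta_n}\big)\,.
\]
The second factor has imaginary part at least $1$, so the first has modulus at most $|P|$. Since $\sqrt{\Delta_n(z/n)}=\pi\hat\rho+O(|z|/n)$, this proves \eqref{eq:s} for $|z|\le\delta n$. For larger $|z|$ it follows from $\|s\|_p\le C$.

Finally let $\ell=b-a$. If $\ell<1$ or $\max(|a|,|b|)>An/2$, then \eqref{eq:disc} follows from \eqref{eq:unit}. Otherwise integrate the analytic function in \eqref{eq:s} from $a+i$ to $b+i$, deforming the path to pass through $a+i\ell$ and $b+i\ell$. The imaginary part gives \eqref{eq:disc} with $1_{[a,b]}$ replaced by its convolution with $1/\pi(1+x^2)$. At distance $d$ from $\{a,b\}$, these two functions differ by at most $C\min\big((1+d)^{-1},\ell d^{-2}\big)$. By \eqref{eq:unit}, the replacement costs $C\log(2+\ell)$.
\end{proof}

\subsection{Level repulsion}

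Let $\rho^{(k)}$ be the density of ordered $k$-tuples of distinct points among the $x_i$.

\begin{lemma}
\label{lem:rep}
For each $k$, the function $\rho^{(k)}$ is bounded uniformly in $L$. Moreover, for all $x$ and $y$,
\[
\rho^{(2)}(x,y)\le C\min(1,|x-y|)^\beta\,.
\]
\end{lemma}

\begin{proof}
If $\sigma=1$, give the $x_i$ independent random signs, so that \eqref{eq:model} holds on all of $\mathbb R^L$. As in \cite{Thoma}, we compare the density with an average of itself.

Start from the standard Cauchy law, under which $\log|r+u|$ has mean $\log|r+i|$ for every real $r$. Remove its mass on $|u|>n$, which is $O(1/n)$, and spread that mass uniformly on $[-n,n]$. Call the result $\nu$. The mean of $\log|r+u|$ over the removed part is at most $\log(|r|+n)+C$. Its mean over the added part is at least $\log(|r|+n)-C$. Hence
\[
\int\log|r+u|\,\nu(du)\ge\log|r+i|-C/n\,.
\]
The law $\nu$ is symmetric and has density at most $C/(1+u^2)$, so its variance is $O(n)$. For $|x|\le An$, averaging $nV((x+u)/n)$ over $\nu$ thus changes it from $nV(x/n)$ by $O(1)$.

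Let $\pi_L=e^{-\CH}$. By Jensen's inequality and \eqref{eq:cond}, for $|x_1|\le An$,
\[
\int \pi_L(x_1+u,x_2,\dots)\,\nu(du)\ge c\,\pi_L(x_1,x_2,\dots)\,\frac{|x_1-x_2+i|^\beta}{|x_1-x_2|^\beta}\,.
\]
We have dropped the analogous factors for the other points, which are all at least $1$. Repeat this for $x_2,\dots,x_k$, dropping all such factors, and integrate out the remaining variables. For arguments in $[-An,An]$ we obtain
\[
\rho^{(k)}(x_1,\dots,x_k)\le C\min(1,|x_1-x_2|)^\beta\,\Vev{\prod_{j=1}^k\sum_{y\in X}\frac1{1+(y-x_j)^2}}\,,
\]
where the minimum is omitted for $k=1$. The average is bounded by \eqref{eq:unit}. If some argument lies outside $[-An,An]$, use \eqref{eq:tail} and induction on $k$.
\end{proof}

\subsection{Pair correlations}

Put $Y=n^2/T$. In the window of Theorem \ref{thm}(a) and (b),
\begin{equation}
Y\to\infty\,,\qquad Y/n\to0\,,
\end{equation}
and we assume this until Section \ref{sec:end}. We will not need to identify the pair correlation of the levels at $x\sim Y$. We only need to know that it is deterministic and independent of $x/Y$. In this subsection $x_1<x_2<\cdots$ denote the positive points of $X$.

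\begin{lemma}
\label{lem:pair}
Every subsequence has a further subsequence along which, for all continuous $\Phi$ with compact support in $(0,\infty)\times\mathbb R$,
\begin{equation}
\frac1Y\sum_{i\ne j}\Phi(x_i/Y,\,x_j-x_i)\to\iint\Phi(u,r)\,g(r)\,du\,dr\quad\text{in mean.}
\label{eq:pair}
\end{equation}
Here $g$ is a deterministic even function with $0\le g(r)\le C\min(1,|r|)^\beta$ and $R^{-1}\int_0^Rg\to1$ as $R\to\infty$.
\end{lemma}

\begin{proof}
We compare blocks of consecutive levels taken at different places. Fix $0<u_1<u_2$ and a large integer $m$. Choose $k$ uniformly among the integers in $[u_1Y,u_2Y]$, and include this choice in the average. Constants may depend on $u_1,u_2$ but not on $m$. Each estimate holds once $n$ is large in terms of $m$.

\emph{Step 1: typical blocks.} Put $a=x_k$ and $b=x_{k+m}$. Call the block good if these points exist, $u_1Y/2\le a\le2u_2Y$, and $m/2\le b-a\le2m$. By \eqref{eq:disc}, $x_k/k\to1$ in probability.

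For an integer $c\in[0,2u_2Y]$, let $\Delta_c(y)=\int_c^y(dN-dy')$ be the signed excess of points of $X$, and set
\[
M(c)=1+m\big|\Re s(c+im)+\tfrac12V'(c/n)\big|+\sup_{|y-c|\le4m}|\Delta_c(y)|+\int_{|y-c|>4m}\frac{m^2|\Delta_c(y)|}{|y-c|^3}\,dy\,.
\]
Lemma \ref{lem:local} gives $\|M(c)\|_p\le Cm^{1/8}$ for every $p$, uniformly in $c$. Indeed, the resolvent term has bounded norm by \eqref{eq:s}. Up to an error of $1$, the supremum may be restricted to integer $y$, so its norm is at most $Cm^{1/p}\log m$, and it suffices to treat $p\ge16$. The integral has norm at most $C\log m+o(1)$ by \eqref{eq:disc} and dominated convergence, with \eqref{eq:unit} providing the domination.

Let $M=M(\lfloor a\rfloor)$ when $a\le2u_2Y$, and $M=0$ otherwise. Then
\begin{equation}
\vev{M^p}\le\frac CY\sum_c\vev{N[c,c+1]\,M(c)^p}\le Cm^{p/8}\,.
\label{eq:M}
\end{equation}
If $a$ is in the allowed range and $M\le m/20$, the block is good. So a block is bad with probability at most $Cm^{-7/8}$. On a good block $|x_{k+i}-a-i|\le2M$ for $0\le i\le m$. Define
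\[
\lambda=\frac{b-a}m\,,\qquad z_i=\frac{x_{k+i}-a}\lambda\,,\qquad d_i=\min(z_i,m-z_i)\,,
\]
so that $z_0=0$ and $z_m=m$. With $\gamma=\min(1,\,x_{k+1}-a,\,b-x_{k+m-1})$, we have
\begin{equation}
|\lambda-1|\le\frac{2M}m\,,\qquad|z_i-i|\le8M\,,\qquad\sum_{0<i<m}\frac1{d_i}\le C\Big(\frac M\gamma+\log m\Big)\,.
\label{eq:block}
\end{equation}
Lemma \ref{lem:rep} and the average over $k$ give $\|1_{\rm good}\,\gamma^{-1}\|_{1+\beta/2}\le C$.

\emph{Step 2: the force on a good block.} Let $c=\lfloor a\rfloor$ and $x\in(a,b)$. Then
\[
\sum_{y\in X\setminus[a,b]}\frac1{x-y}=\sum_{y\in X}\Gamma(y)-\Re s(c+im)\,,\qquad\Gamma(y)=\frac{1_{y\notin[a,b]}}{x-y}-\frac{c-y}{(c-y)^2+m^2}\,.
\]
The integral of $\Gamma$ is $\log\frac{b-x}{x-a}$. Its total variation on $|y-c|\le4m$ is at most $C/d$, where $d=\min(x-a,b-x)$. Elsewhere $|\Gamma'(y)|\le Cm|y-c|^{-3}$. Integrating by parts against $\Delta_c$ gives
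\begin{equation}
\sum_{y\in X\setminus[a,b]}\frac1{x-y}-\frac12V'(x/n)=\log\frac{b-x}{x-a}+O(M/d)\,.
\label{eq:force}
\end{equation}

Let $\CG_k$ be generated by $k$ and all the variables other than $x_{k+1},\dots,x_{k+m-1}$. It determines whether the block is good. Given $\CG_k$, let $e^{-\CH_k}$ be the density of $z$ on the simplex $0<z_1<\dots<z_{m-1}<m$. The force on a level $x=x_{k+i}$ is
\[
-\frac{\partial\CH}{\partial x}=\beta\sum_{y\in X\setminus\{x\}}\frac1{x-y}-\frac\beta2V'(x/n)+\frac{\sigma(\alpha-\beta/2)}x\,.
\]
The last term is $O(1/Y)$. Thus \eqref{eq:force} and the bound on $\lambda-1$ imply
\begin{equation}
|\partial_i(\CH_k-\CH_0)|\le CM/d_i\,,
\label{eq:grad}
\end{equation}
where $\CH_0$ is the fixed convex function
\[
\CH_0=-\beta\sum_{0\le i<j\le m}\log(z_j-z_i)+\beta\sum_{0<i<m}\big(z_i\log z_i+(m-z_i)\log(m-z_i)\big)\,.
\]

\emph{Step 3: coupling two blocks.} Take an independent sample, marked by primes, with $k'$ uniform in $[Y,2Y]$. Condition on $\CG_k$ and $\CG'_{k'}$. When both blocks are good, couple their interiors by the Knothe map \cite{Knothe}, which matches the conditional quantiles of $z_i$ and $z_i'$ for $i=1,2,\dots$ in turn. Each full sample keeps its law.

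Under this map $z_i'$ depends only on $z_1,\dots,z_i$, and $j_i=\partial z_i'/\partial z_i$ is positive. The inverse map has the same form, with diagonal derivatives $1/j_i$. Both densities have integrable gradients and vanish on the boundary of the simplex, because $\beta>0$. Integrating by parts in one variable, the conditional averages satisfy
\[
\vev{(z_i'-z_i)\,\partial_i\CH_k(z)}=\vev{j_i-1}\,,\qquad\vev{(z_i-z_i')\,\partial_i\CH'_{k'}(z')}=\vev{j_i^{-1}-1}\,.
\]
Since $j_i+j_i^{-1}\ge2$, we get $\vev{(z-z')\cdot(\nabla\CH_k(z)-\nabla\CH'_{k'}(z'))}\le0$.

Now use \eqref{eq:grad} to replace both gradients by $\nabla\CH_0$, and average over the event that both blocks are good. By \eqref{eq:block},
\[
\vev{(z-z')\cdot(\nabla\CH_0(z)-\nabla\CH_0(z'))}\le C\Vev{(M+M')^3\Big(\frac1\gamma+\frac1{\gamma'}+\log m\Big)}\le Cm^{1/2}\,.
\]
The last step uses \eqref{eq:M}, the bound on $\gamma^{-1}$ and H\"older's inequality. Each convex term of $\CH_0$ contributes nonnegatively on the left. A pair with separations $r$ and $r'$ contributes $\beta(r-r')^2/rr'\ge\beta\log^2(r/r')$. Hence, on the same event,
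\begin{equation}
\Vev{\sum_{0\le i<j\le m}\log^2\frac{z_j-z_i}{z_j'-z_i'}}\le Cm^{1/2}\,.
\label{eq:couple}
\end{equation}

\emph{Step 4: the law of large numbers.} Fix an integer $l\geq1$ and a smooth function $\phi$ of compact support in $[0,\infty)$. Constants may now depend on both. Put
\[
B_k=\frac{1_{\rm good}}m\sum_{i=0}^{m-l}\phi(z_{i+l}-z_i)\,,\qquad\bar B=\vev{B'_{k'}}\,.
\]
We have $|\phi(r)-\phi(r')|\le C|\log(r/r')|$. By \eqref{eq:couple} and Cauchy-Schwarz, the conditional means of $B_k$ and $B'_{k'}$ differ by at most $Cm^{-1/4}$ in $\|\cdot\|_1$. Averaging over the primed sample gives
\[
\big\|\vev{B_k\,|\,\CG_k}-\bar B\big\|_1\le Cm^{-1/4}\,.
\]
For $|j-k|\ge m$, the bounded variable $B_j$ is determined by $\CG_k$. Expanding the square, we see that the average of $B_k-\bar B$ over $k\in[u_1Y,u_2Y]$ has second moment at most $Cm^{-1/4}+Cm/Y$.

By Step 1, the averages over $k$ of $B_k$ and of $\phi(x_{k+l}-x_k)$ differ by at most $Cm^{-7/8}$ in $\|\cdot\|_1$. All of this applies also to the range $[Y,2Y]$, with the same $\bar B$. Letting $n\to\infty$ and then $m\to\infty$ gives
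\begin{equation}
\mathop{\rm avg}_{k\in[u_1Y,u_2Y]}\phi(x_{k+l}-x_k)-\Vev{\mathop{\rm avg}_{k\in[Y,2Y]}\phi(x_{k+l}-x_k)}\to0\quad\text{in mean.}
\label{eq:lln}
\end{equation}

Pass to a subsequence along which the second term converges to $\int\phi\,d\nu_l$, for every $l$ and $\phi$ and some measures $\nu_l$. By \eqref{eq:unit}, pairs with $|i-j|>l_0$ contribute $O(1/l_0)$ in mean to \eqref{eq:pair}. Since $x_k/k\to1$, equation \eqref{eq:lln} proves \eqref{eq:pair} for $\Phi=1_{[u_1,u_2]}(u)\phi(r)1_{r>0}$, with $g(r)\,dr=\sum_l\nu_l$. Negative $r$ follow by exchanging $i$ and $j$, and general $\Phi$ by uniform approximation.

Lemma \ref{lem:rep} shows that the density $g$ exists and obeys the stated bound. Finally,
\[
\int_0^Rg=\lim\frac1Y\Vev{\sum_{Y\le x_i\le2Y}N(x_i,x_i+R]}=R+O(\log R)\,,
\]
as follows by grouping the $x_i$ into unit intervals and using \eqref{eq:unit}, \eqref{eq:disc} and Cauchy-Schwarz.
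\end{proof}

\subsection{Levels that do not repel}

Time averaging will produce the Schwartz functions
\begin{equation}
f(v)=\int_0^\infty w(u)\cos(uv)\,du\,,\qquad F(v)=\int_v^\infty f=-\int_0^\infty w(u)\frac{\sin(uv)}u\,du\,.
\label{eq:f}
\end{equation}
Note that $f$ is even and has integral zero. The next lemma shows that two families of levels contribute nothing at high energy if one family can be moved without the other.

\begin{lemma}
\label{lem:cross}
Let the $y_j$ be the numbers $|x_j|$ from an independent sample. If $\sigma=0$, they may instead be the absolute values of the negative points of the same sample. Then for each $\eps>0$,
\[
\frac1Y\Vev{\sum_{y_j>\eps Y}\ \sum_{x_i>0}f\Big(\frac{x_i^2-y_j^2}Y\Big)}\to0\,.
\]
\end{lemma}

\begin{proof}
Following the idea of \cite{Mermin}, we shift the energies $x_i^2$ locally at small cost. Fix $\eta>0$. There is a smooth real $\zeta$ supported in $(\frac12,2)$ such that $\zeta(u)=1/2u$ on some interval $[1-2\delta,1+2\delta]$, and
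\[
\int\zeta^2+\iint\zeta[u,v]^2\,du\,dv\le\eta^2\,.
\]
It is obtained from a logarithmic cutoff, since a point has zero capacity in $H^{1/2}(\mathbb R)$.

Let $a$ run over the numbers $\eps Y(1+\delta)^l\le An$ with $l\ge0$. Values $y_j>An$ are negligible by \eqref{eq:tail}. Put $\xi(x)=\zeta(x/a)/a$, extended oddly if $\sigma=1$, and
\[
\op_a=\sum_{a<y_j\le(1+\delta)a}\ \sum_{x_i>0}F\Big(\frac{x_i^2-y_j^2}Y\Big)\,.
\]
The field $\xi$ does not move the $y_j$. So $-D_\xi\op_a$ is the part of the desired sum with $y_j$ in this interval, with each term multiplied by $2x_i\xi(x_i)$. This factor is $1$ unless $|x_i-y_j|\ge\delta a$. By Lemma \ref{lem:rep} and $|x_i^2-y_j^2|\ge a|x_i-y_j|$, the mean error is at most
\[
\frac{C_\zeta\,a}Y\int_{\delta a}^\infty\Big(\frac{ar}Y\Big)^{-2}dr\le\frac{C_\zeta Y}{\delta a^2}\,.
\]
The sum of these errors over $a$ is $O(1/Y)$ for fixed $\zeta$ and $\eps$.

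Each term of $\op_a$ is at most $C(1+a|x_i-y_j|/Y)^{-2}$ in modulus. Lemma \ref{lem:rep} for $k\le4$ then gives $\vev{\op_a^2}\le C(\delta Y)^2+C_\eps\delta Y$. Thus $\|\op_a\|_2\le C\delta Y$ for large $n$, uniformly in $a$.

Next, $D_\xi W_\xi=\sum_{i,j}\xi(x_i)\xi(x_j)\partial_i\partial_j\CH+\sum_i\xi'(x_i)^2+W_{\xi\xi'}$. The last term has mean zero by \eqref{eq:ward}, and a second use of \eqref{eq:ward} gives
\begin{align*}
\vev{W_\xi^2}&=\beta\Vev{\sum_{i<j}\big(\xi[x_i,x_j]^2+\sigma\xi[x_i,-x_j]^2\big)}\\
&\qquad+\Vev{\sum_i\Big(\frac\alpha{x_i^2}+\frac{\beta V''(x_i/n)}{2n}\Big)\xi(x_i)^2+\sum_i\xi'(x_i)^2}\,.
\end{align*}
By Lemma \ref{lem:rep} and $a\le An$, this is at most $C\eta^2/a^2+C_\zeta/a^3$. Therefore, for large $n$,
\[
|\vev{D_\xi\op_a}|\le\|\op_a\|_2\|W_\xi\|_2\le C\eta\,\delta Y/a\,.
\]
The sum over $a$ is at most $C\eta/\eps$, and $\eta$ was arbitrary.
\end{proof}

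For $\sigma=0$, replacing $V(q)$ by $V(-q)$ shows that Lemmas \ref{lem:pair} and \ref{lem:cross} also hold with the positive and negative points exchanged.

\section{Form factors past the Heisenberg time}
\label{sec:SFF}

\subsection{Two-point form factor at infinite temperature}

We now prove Theorem \ref{thm}(a), together with (b) at $\theta=0$. Removing the diagonal terms from $|Z|^2$, we have
\begin{equation}
\big[\,|Z|^2-L\big]_T=n^2\,\CI\,,\qquad\CI=\frac1Y\sum_{i\ne j}f\Big(\frac{x_i^2-x_j^2}Y\Big)\,,
\end{equation}
while
\begin{equation}
[S]_T=\frac{n^2J}{\kappa^2}\,,\qquad J=\pi\int_0^\infty w(u)\frac{du}u\,.
\end{equation}
Our aim is to show that $\vev\CI\to-\sigma J/\kappa^2$, and that $\CI$ itself converges in mean when $\sigma=1$.

Both $\CI$ and $J$ are linear in $w$. If $\chi$ is a smooth cutoff equal to $1$ on the support of $w$, then $4w=(w+\chi)^2-(w-\chi)^2$. So we may assume that $w=w_1^2$, with $w_1$ real, smooth and compactly supported in $(0,\infty)$. Then
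\begin{equation}
f(a-b)=\int\varphi(a-e)\varphi(b-e)\,de\,,\qquad\varphi(v)=\frac1{\sqrt\pi}\int_0^\infty w_1(u)\cos(uv)\,du\,.
\label{eq:conv}
\end{equation}
We split $\CI$ according to whether $|x_i|\le\eps Y$ or $|x_i|>\eps Y$, and send $\eps\to0$ after $L\to\infty$.

\subsection*{Low levels give the slope}

Let $\CI_{\rm low}$ be the part with $|x_i|\le\eps Y$. Restoring its diagonal terms costs $O(\eps)$ in mean.

Insert \eqref{eq:conv} with $a=x_i^2/Y$ and $b=x_j^2/Y$, and put $e_0=\eps^2Y$. We replace the condition $a\le e_0$ by $e\le e_0$. The two conditions differ only when $e_0$ lies between $a$ and $e$. The error for one pair is therefore at most $C(1+|a-e_0|)^{-2}(1+|b-e_0|)^{-2}$. Since $|a-e_0|\ge\eps\big||x_i|-\eps Y\big|$, the total mean error is $O(\eps^{-2}Y^{-1})$ by \eqref{eq:unit}. Thus, in mean,
\begin{equation}
\CI_{\rm low}=\frac1Y\int_{-\infty}^{e_0}G(e)^2\,de+O(\eps)+o(1)\,,\qquad G(e)=\frac1\kappa\sum_{x\in X}\varphi(x^2/Y-e)\,.
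\end{equation}

Replacing $X$ by the constant density $\hat\rho$ turns $G$ into
\[
G_0(e)=\frac{\hat\rho\sqrt Y}\kappa\,\psi(e)\,,\qquad\psi(e)=\int_0^\infty\varphi(v-e)\frac{dv}{\sqrt v}\,.
\]
The Fourier transforms of $\varphi$ and of $v^{-1/2}1_{v>0}$ have squared moduli $\pi w(|u|)$ and $\pi/|u|$. Plancherel's theorem gives $\int\psi^2=J$.

To estimate $G-G_0$, integrate by parts on each half-line against the excess of points in \eqref{eq:disc}, and write $v=x^2/Y-e$. For $e\ge1$ and $x\geq0$, measure the excess from $x_e=\sqrt{Ye}$. Then $|x-x_e|\le|v|\sqrt{Y/e}$ and $|x-x_e|(x+x_e)=Y|v|\le n|v|$. So the excess has norm at most $C(1+|v|)\log(2+Y/e)$. For $e<1$, measure it from zero, which gives the bound $C(1+|v|)\log Y$ on the range $v\ge-e$. As $\varphi$ is a Schwartz function,
\[
\|G(e)-G_0(e)\|_2\le\begin{cases}C\log(2+Y/e)\,,&e\ge1\,,\\ C(1+|e|)^{-1}\log Y\,,&e<1\,.\end{cases}
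\]
It follows that $Y^{-1}\int_{-\infty}^{e_0}\|G-G_0\|_2^2\,de\le C\eps+o(1)$. Since $\hat\rho\to1$ and $e_0\to\infty$,
\begin{equation}
\limsup_{L\to\infty}\big\|\CI_{\rm low}-J/\kappa^2\big\|_1\le C\sqrt\eps\,.
\label{eq:low}
\end{equation}

\subsection*{High levels reverse it}

Let $\CI_+$ be the part of $\CI$ with $x_i>\eps Y$ and $x_j>0$. Write $u=x_i/Y$ and $r=x_j-x_i$, so that $|x_i^2-x_j^2|/Y\ge u|r|$. By Lemma \ref{lem:rep}, the terms with $u>U$ contribute in mean at most
\begin{equation}
C\int_U^\infty du\int|r|^\beta(1+u|r|)^{-\beta-2}\,dr\le CU^{-\beta}\,.
\label{eq:UV}
\end{equation}
Without repulsion this integral would diverge. For fixed $\eps$ and $U$, the terms with $u\le U$ and $|r|>R$ contribute $O(1/R)$.

In the remaining bounded range, $(x_j^2-x_i^2)/Y=2ur+o(1)$. Lemma \ref{lem:pair} applies there, and the sharp cutoffs are harmless because $\rho^{(2)}$ is bounded. Along its subsequence, which does not depend on $\eps$, we find
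\begin{equation}
\CI_+\to\int_\eps^\infty du\int g(r)f(2ur)\,dr=\int_0^\infty g\Big(\frac v{2\eps}\Big)\frac{F(v)}v\,dv\quad\text{in mean.}
\end{equation}
The double integral converges absolutely by the bound on $g$.

The function $F(v)/v$ is integrable because $F(0)=0$. The functions $g(v/2\eps)$ are uniformly bounded, and their averages over every fixed interval tend to $1$ as $\eps\to0$. So all dependence on the pair correlation disappears in this limit. By \eqref{eq:f} and the Dirichlet integral,
\begin{equation}
\lim_{\eps\to0}\int_0^\infty g\Big(\frac v{2\eps}\Big)\frac{F(v)}v\,dv=\int_0^\infty\frac{F(v)}v\,dv=-\frac J2\,.
\label{eq:high}
\end{equation}

For $\sigma=1$ we have $\CI=\CI_{\rm low}+\CI_+$. Equations \eqref{eq:low} and \eqref{eq:high} give
\[
\CI\to\frac J4-\frac J2=-\frac J4\quad\text{in mean.}
\]
For $\sigma=0$, the high pairs of positive points and the high pairs of negative points each contribute $-J/2$. The high pairs of opposite sign have vanishing average by Lemma \ref{lem:cross}. Hence
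\[
\vev\CI\to J-\frac J2-\frac J2=0\,.
\]
Neither limit depends on the subsequence, so both hold along the original sequence.

It remains to treat the disconnected piece. With $y_j$ taken from an independent sample,
\[
\big[\,|\vev Z|^2\big]_T=\frac{n^2}Y\Vev{\sum_{i,j}f\Big(\frac{x_i^2-y_j^2}Y\Big)}\,.
\]
The terms with $y_j>\eps Y$ give $o(n^2)$ by Lemma \ref{lem:cross}. As above, the other terms give $n^2Y^{-1}\int_{-\infty}^{e_0}\vev{G(e)}^2de+o(n^2)$, which equals $n^2\big(J/\kappa^2+O(\sqrt\eps)+o(1)\big)$. This completes the proof of (a).

\subsection{Two-point form factor at finite temperature}

Let $\sigma=1$. A finite temperature multiplies each term of $\CI$ by $e^{-\theta(x_i^2+x_j^2)/n^2}$. Let $x$ be the larger of the two points and $r$ their separation. The factor differs from $1$ by at most $2\theta x^2/n^2$. Apart from the exponentially small contribution of $x>An$, Lemma \ref{lem:rep} bounds the change in $\CI$, in mean, by
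\[
\frac{C\theta}Y\int_0^{An}\frac{x^2}{n^2}\,dx\int_0^\infty\frac{\min(1,r)^\beta}{(1+xr/Y)^{\beta+2}}\,dr\le C\theta\int_0^Aq\,\min\Big(1,\frac Y{nq}\Big)^\beta dq\,.
\]
This tends to zero because $Y/n\to0$, which proves (b).

\subsection{The end of the reflected slope}
\label{sec:end}

Let $\sigma=1$, and now allow any $Y>0$. Using Lemma \ref{lem:rep} in the same variables,
\[
\vev{|\CI|}\le\frac CY\int_0^\infty dx\int_0^x\frac{r^\beta\,dr}{(1+xr/Y)^{\beta+2}}\le C\int_0^\infty\min\Big(\frac{x^{1+\beta}}Y,\frac{Y^\beta}{x^{1+\beta}}\Big)dx\le CY^{\beta/2}\,.
\]
Since $Y=4L^2/T$, this is (c), and Theorem \ref{thm} is proved. \qed

\section{Chaos and the reflected slope}
\label{sec:chaos}

\subsection{The dip and the frame potential}

Give the energies $E_i$ an independent Haar-random eigenbasis of $\mathbb C^L$, as in the LUE. The first frame potential of the evolutions $e^{-iHt}$ is then \cite{CHLY,HL}
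\begin{equation}
\CF^{(1)}(t)=1+\frac{(\CR_2(t)-1)^2}{L^2-1}\,.
\label{eq:FP}
\end{equation}
The Haar value is $1$, and the infinite-time value tends to $2$ at large $L$.

\begin{corollary}
For each ensemble \eqref{eq:model} with $\sigma=1$ and $\rho(0)>0$, there are constants $\tau>0$ and $0<c<1$ with the following property. For all large $L$, at some time $t\in[\tau L,2\tau L]$,
\[
\CR_2(t)\le(1-c)L\,,\qquad\CF^{(1)}(t)\le1+(1-c)^2+o(1)\,.
\]
\end{corollary}

\begin{proof}
Take $w$ supported in $[1,2]$. There is a $\tau$ such that $[\CR_2-L]_{\tau L}\le-\frac12[S]_{\tau L}$ for all large $L$. Otherwise this inequality would fail along a sequence with $\tau\to\infty$ and $L\ge\tau^2$, contradicting Theorem \ref{thm}(a). At some time in the window we therefore have $\CR_2(t)\le L-\frac12S(2\tau L)$, and $S(2\tau L)$ is a fixed multiple of $L$. The second bound follows from \eqref{eq:FP}.
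\end{proof}

So the slow decay never erases the dip completely in these ensembles. The dip can be shallow: the minimum of \eqref{eq:LUE} is $\frac12+\frac1\pi\approx0.82$, at $t=L$. This is consistent with the conclusion of \cite{HL} that LUE evolution does not become a unitary design.

\subsection{Symmetry sectors}

\begin{corollary}
Take the union of a fixed number $K$ of independent spectra from one ensemble with $\sigma=1$ and $\rho(0)>0$. Let $\CR_2^{(K)}$ be its form factor and $S_K=K^2S$ its slope. If $T/L\to\infty$ and $T/L^2\to0$, then
\[
\frac{[\CR_2^{(K)}-KL]_T}{[S_K]_T}\to1-\frac2K\,.
\]
\end{corollary}

\begin{proof}
By independence, $\CR_2^{(K)}-KL=K(\CR_2-L)+K(K-1)|\vev Z|^2$. Apply Theorem \ref{thm}(a).
\end{proof}

The ratio of the late $1/t$ term to the early one thus counts the sectors. It requires neither unfolding the spectrum nor knowing $\beta$. The ratio is negative for one sector, zero for two, and positive for more. A supercharge in a Dyson class behaves like two sectors, labelled by the sign of $Q$.

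\section{Conclusion and outlook}
\label{sec:con}

For the matrix models \eqref{eq:model} with a symmetric spectrum and $\rho(0)>0$, the time-averaged form factor approaches its plateau from below, along the mirror image of the slope. The reflected slope runs from $L$ to $L^2$. This interval has the same logarithmic length as the interval from $1$ to $L$, as the sum rule suggests it should. The proof uses the local density, some power of level repulsion, and the uniformity of the pair correlation across the low-lying levels. It never uses the form of that correlation.

Several questions remain open. We have not shown that the law holds at each fixed time for general $\beta$, nor have we treated a Witten index that grows with $L$. Our results also do not cover the supersymmetric SYK model itself. For an even number $N$ of Majoranas its supercharge anticommutes with $(-1)^F$, so it belongs to the case $\sigma=1$. We conjecture that at low temperature its super-Schwarzian slope is reflected for $e^{Ns_0}\ll t\ll e^{2Ns_0}$, where $s_0$ is the zero-temperature entropy density. It would be interesting to find the gravitational reason for a late-time term equal to minus the product of two disks.

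\end{document}
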